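# How Wide Must a Representation Be to Support Robust Transfer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear heads, invariant risk minimization (IRM) does not depend on the width of the representation: one feature per logit is always enough. We ask whether the same holds for transfer risk minimization (TRM), and show that it does not. With $E$ environments and $K$ classes, the worst-case width needed to minimize the cross-entropy transfer risk is exactly $E(K-1)$. Under squared loss it is $1$ for two environments and $E$ for more. Width also changes what is learned. On a Colored MNIST model with label-independent backgrounds, we locate a phase transition in the width. Below it, every asymptotic minimizer of the transfer risk classifies by shape, with limiting test accuracy 75%. Above it, the fitted heads of every asymptotic minimizer reproduce Group DRO and classify by color, with limiting test accuracy 10%. Finally, for squared loss and bounded covariate shift, we find the sharp factor by which width can weaken the averaged transfer penalty. All results allow arbitrary nonlinear features.

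## 1 Introduction

Many approaches to out-of-distribution generalization split a model into a representation and a head, and judge the representation by the heads that different environments fit on it. IRM (Arjovsky et al., 2019) requires these heads to agree. If they agree and are linear, the representation can be replaced by the logits of the common head. This reduction underlies the fixed scalar head of IRMv1.

Xu & Jaakkola (2021) replace agreement by transfer: the head fitted in each environment should have low risk in the others. They use wide representations, and their algorithm has to approximate an inverse Hessian of the head. With a single feature, that Hessian would be a number. It is therefore natural to ask **how many features the transfer risk needs, and what it does with the additional ones.**

We first determine the worst-case width exactly (Theorem 1). Among the cases we consider, the IRM reduction survives only for two environments under squared loss. In every other case, the optimal representation may have to store a separate predictor for each environment.

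We then show that this extra capacity can remove the benefit of the criterion (Theorem 2). A wide representation can place each environment's special behavior in coordinates that are rarely active elsewhere, so that disagreement between heads costs nothing. A narrow representation cannot do this, however nonlinear it is. Lastly, we give a sharp bound on the effect of width in terms of covariate shift (Theorem 3).

## 2 Background and related works

**Invariance and transfer.** The scalar reduction is due to Arjovsky et al. (2019). Kamath et al. (2021) state it for nonlinear features and introduce the two-bit model of Colored MNIST that we use. Rosenfeld et al. (2021) construct a nearly optimal IRMv1 classifier that fails out of distribution. Xu & Jaakkola (2021) show that a classifier of this kind has high transfer risk, and analyze a two-dimensional example with one linear feature. Our results concern global minimizers over all features. We know of no earlier analysis of how the optimal transfer risk depends on width.

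**Capacity of representations.** Jin et al. (2020) observe that the IRM constraint can be vacuous when the input determines the environment. That failure already occurs at width one, and in our model the input does not determine the environment. Lin et al. (2022) and Zhou et al. (2022) study overfitting of IRM on finite samples, and Ahuja et al. (2021) add an information bottleneck to IRM. The closest result on rank is by Saunshi et al. (2021), who show that evaluating a head on held-out samples of its own task favors low-rank linear representations. We find that evaluating it on other environments can force the largest possible rank, with no sampling noise.

**Tools.** The proofs use Lagrangian certificates, the VC law of large numbers, and the standard identity between optimal log loss and predictive entropy. They also use the Kantorovich inequality and a Bloom filter (Bloom, 1970) built from the codes of Kautz & Singleton (1964).

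## 3 Width and Transfer Risk

### 3.1 Estimation criterion

There are $E\ge2$ environments $P_i$. A representation of width $k$ is any square-integrable map $\Phi:\mathcal X\to\mathbb R^k$, and a head is a matrix $w\in\mathbb R^{D\times k}$. A bias counts as a constant feature. Up to a term depending only on $y$, the loss is $\ell(g,y)=\psi(g)-\langle y,g\rangle$. We consider two cases.

- **Cross-entropy:** $D=K-1$, $\psi(g)=\log(1+\sum_c e^{g_c})$ and $y\in\{0,e_1,\dots,e_D\}$.
- **Squared loss:** $D=1$, $\psi(g)=g^2/2$, and $y$ is real with finite variance.

Let $R_i(g)=\mathbb E_i\,\ell(g(X),Y)$, and let $g_i=w_i\Phi$ minimize $R_i$ over heads. We consider the representations for which each $g_i$ exists and is unique up to null sets of the pooled distribution, so no result relies on tie-breaking. The transfer risk of Xu & Jaakkola, divided by $E$, is

$$T(\Phi)=\frac1E\sum_i\max_{j\ne i}R_j(g_i).\tag{1}$$

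Let $T_k$ be its infimum at width $k$, and let $T_\infty=\inf_kT_k$. Rescaling an optimal head cannot improve it, so

$$C_i(g_i)=0,\qquad\text{where } C_i(g)=\mathbb E_i\langle\nabla\psi(g)-Y,\,g\rangle.\tag{2}$$

### 3.2 Comparison with IRM

Let $k^*(E)$ be the least $k$ such that $T_k=T_\infty$ for every collection of $E$ environments. For IRM, width $D$ suffices for every $E$.

**Theorem 1.** *For cross-entropy, $k^*(E)=E(K-1)$ for all $E,K\ge2$. For squared loss, $k^*(2)=1$, and $k^*(E)=E$ for all $E\ge3$. The lower bounds hold on finite input spaces, with input likelihood ratios between environments arbitrarily close to one.*

The proof is in Appendix A.1. For the lower bounds, we construct environments in which each Bayes predictor transfers better than every other function satisfying (2) in its environment. An optimal representation must then retain all $E$ Bayes predictors. For two environments under squared loss, we find one linear combination of the given features that increases neither cross risk.

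## 4 Controlled Scenarios

### 4.1 Combined shift

Xu & Jaakkola report that shifts in label-independent "dummy" features hurt accuracy when a spurious feature is also present. We study a model with both ingredients.

The label $Y$ is a uniform sign. The shape $A$ and color $B$ are independent noisy copies of $Y$, flipped with probabilities $1/4$ and $b$. The background $Z\in[m]^s$ consists of $s$ patches, and is uniform and independent of $(Y,A,B)$. The input is $X=(A,B,Z)$. Call this distribution $U_b$.

Fix $\beta\in(0,0.1]$. The $E=sm+1$ training environments are

$$P_0=U_{0.2},\qquad P_{(j,c)}=U_\beta(\,\cdot\mid Z_j=c),\quad j\in[s],\ c\in[m].$$

The test environment is $U_{0.9}$. For $\beta=0.1$, these are the original Colored MNIST flip rates. Every input is possible in $s+1$ training environments. The background is independent of the label in every environment, and is uniform both in $P_0$ and in the average of the others.

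**Theorem 2 (Informal).** *Let $s,m\to\infty$ with $m\le s$. At widths $k\ll s$, the heads of every asymptotic minimizer of (1) classify by shape, and their average test accuracy tends to 75%. At widths $k\gg s$, they converge to the Group DRO predictor, and their average test accuracy tends to 10%. The limiting transfer risk is strictly smaller in the second case.*

Appendix A.2 gives the formal statement and proof. Since $m$ may grow arbitrarily slowly, no width $o(E)$ guarantees an additive approximation to $T_\infty$ with vanishing error. IRM has the same solutions on both sides of the transition.

For narrow representations, the proof exchanges the usual roles in uniform convergence. The heads of the $s$ environments selected by the background are the sample, and the feature vector $\Phi(X)$ is the hypothesis. A vector of dimension $k\ll s$ cannot treat those heads very differently from the rest. For wide representations, a Bloom filter does exactly that.

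### 4.2 Bounded covariate shift

Under squared loss, consider the "sum-sum" version of the criterion,

$$S(\Phi)=\frac1{E(E-1)}\sum_{i\ne j}R_j(g_i).$$

Define $S_k$ and $S_\infty$ as before, and let $R_{\rm ERM}$ be the smallest pooled risk of any predictor. The difference $S_k-R_{\rm ERM}\ge0$ is the penalty for demanding transfer. Let $\lambda_i$ be the density of the input law of $P_i$ with respect to the pooled input law.

**Theorem 3.** *If $\sup\lambda_i\le\kappa\inf\lambda_i$ for every $i$, then*

$$S_1-R_{\rm ERM}\le\frac{(1+\kappa)^2}{4\kappa}\,(S_\infty-R_{\rm ERM}).$$

*For every $\kappa>1$ the constant is sharp. For any smaller constant there is a $c>0$ such that the inequality fails for arbitrarily large $E$, even with $S_{\lfloor cE\rfloor}$ in place of $S_1$.*

In particular, one feature is optimal for this criterion when there is no covariate shift. The proof is in Appendix A.3.

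## 5 Conclusion

Minimizing the transfer risk can require one full set of logits per environment. The additional features can also hide the disagreement that the criterion is meant to penalize. Width therefore acts as a regularization parameter for TRM, even with infinite data.

Our results concern the population criterion with linear heads. They do not describe the dynamics of the TRM algorithm, which also includes an ERM term. In the narrow regime of Theorem 2, the limiting decisions ignore color, but the confidence still depends on it. The behavior at $k\asymp s$ remains open.

## A Proofs

### A.1 Proof of Theorem 1

**Upper bound.** Replace $\Phi$ by the $ED$ coordinates of $g_1,\dots,g_E$. The set of available predictors can only shrink, and it still contains each $g_i$. The optimal predictors are therefore unchanged, and $k^*(E)\le ED$.

**Two environments, squared loss.** If $g_1,g_2$ are linearly dependent, the same argument gives width one. Otherwise put $\delta=g_2-g_1$. By uniqueness, both $L^2(P_i)$ norms are definite on the span of the features. Rescale them so that $|\delta|_1=|\delta|_2=1$. On this span, $R_i(g)-R_i(g_i)$ is a positive multiple of $|g-g_i|_i^2$.

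For $t\in[0,1]$, take the single feature $u=g_1+t\delta\neq0$ and put $r(t)=|u|_1/|u|_2$. Let $\Pi_i$ project onto $\mathbb Ru$, orthogonally for the $i$th norm. The new optimal predictors are

$$h_1=u-t\,\Pi_1\delta,\qquad h_2=u+(1-t)\,\Pi_2\delta.$$

Since $|\Pi_i\delta|_i\le1$,

$$|h_2-g_1|_1\le t+(1-t)r(t),\qquad |h_1-g_2|_2\le 1-t+t/r(t).$$

Choose $t=0$ if $r(0)\le1$, and otherwise $t=1$ if $r(1)\ge1$. In the remaining case, continuity gives a $t$ with $r(t)=1$. Both right sides are then at most one, so neither cross risk increases. Thus $k^*(2)=1$.

The lower bounds use the following certificate.

**Lemma 1.** *Suppose that $a,b\in\mathbb R^D$ and $\tau\in\mathbb R$ are sufficiently small, and that $\nabla\psi(b)-\nabla\psi(a)=\tau\nabla^2\psi(b)\,b$. Then*

$$\mathcal L(g)=\psi(g)-\langle\nabla\psi(a),g\rangle-\tau\langle\nabla\psi(g)-\nabla\psi(b),g\rangle$$

*is coercive and has the unique minimizer $b$.*

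*Proof.* The hypothesis says that $\nabla\mathcal L(b)=0$. For squared loss, $\mathcal L$ is a quadratic with leading coefficient $1/2-\tau>0$.

For cross-entropy, strict convexity gives a $\gamma>0$ with $\psi(g)-\psi(0)-\langle\nabla\psi(0),g\rangle\ge\gamma|g|$ for $|g|\ge1$. Since $|\nabla\psi|\le1$, small $a$ and $\tau$ give $\mathcal L(g)\ge\mathcal L(0)+\gamma|g|/2$ in that region. On the unit ball, $\nabla^2\mathcal L=\nabla^2\psi+O(\tau)$ is positive definite. ∎

**Construction.** Let $\pi:[E]\to[E]$ be a map with no fixed points and exactly one cycle. Environment $\pi(i)$ will be the worst target for environment $i$. Put $q(x)=e^x/(e^x+D)$ for cross-entropy and $q(x)=x$ for squared loss. For $t\in(0,\infty)^E$ define

$$\tau_i(t)=\frac{q(t_i)-q(t_{\pi(i)})}{t_i\,q'(t_i)},\qquad F(t)=\prod_{i\text{ on the cycle}}\tau_i(t).$$

Choose masses $p_i^*$ close to $1/(2DE)$ and a small $t_0>0$. For a small $\eta>0$, choose $t^*$ with entries $t_0(1+O(\eta))$ and $t_i^*\ne t^*_{\pi(i)}$. Put $\theta_i=\tau_i(t^*)p^*_{\pi(i)}/p_i^*$. These numbers are nonzero and $O(\eta)$.

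If $t$ is near $t^*$ and $F(t)=F(t^*)$, then the equations

$$\theta_ip_i=\tau_i(t)\,p_{\pi(i)}\qquad(i\in[E])\tag{3}$$

have a solution $p(t)$ near $p^*$. Indeed, fixing one mass on the cycle determines all the others, and $F(t)=F(t^*)$ is the only consistency condition.

Take $E$ such vectors $t^1,\dots,t^E$. The inputs are the pairs $(c,r)\in[D]\times[E]$ and one blank point. In environment $i$, the input $(c,r)$ has mass $p_i(t^r)$, and its label law has Bayes predictor $f_i(c,r)=t_i^re_c$. The blank point has the remaining mass, which is about $1/2$, and $f_i=0$ there. We will arrange two properties:

1. The vectors $t^1,\dots,t^E$ are linearly independent.
2. $\max_{j\ne i}R_j(f_i)=R_{\pi(i)}(f_i)$ for every $i$.

**These properties imply the lower bound.** Up to a constant, $R_{\pi(i)}(g)-\theta_iC_i(g)$ is a positively weighted sum over inputs $x$ of terms $\mathcal L(g(x))$, with $a=f_{\pi(i)}(x)$ and $b=f_i(x)$.

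At the blank point, $a=b=0$ and $\tau=O(\eta)$, so Lemma 1 applies. At $(c,r)$, equation (3) gives $\tau=\tau_i(t^r)$. The vector $\nabla\psi(xe_c)$ is an affine function of $q(x)$, so the hypothesis of Lemma 1 reduces to the definition of $\tau_i$. Hence $R_{\pi(i)}-\theta_iC_i$ is coercive with unique minimizer $f_i$. By (2) and $C_i(f_i)=0$, every representation satisfies

$$\max_{j\ne i}R_j(g_i)\ge R_{\pi(i)}(g_i)-\theta_iC_i(g_i)\ge R_{\pi(i)}(f_i).$$

By property 2, one-hot features attain equality for all $i$. Thus $T(\Phi)\to T_\infty$ forces $g_i\to f_i$ for all $i$. By property 1, the $ED$ coordinate functions of the $f_i$ are linearly independent. Independence is an open condition, so $T_{ED-1}>T_\infty$.

It remains to arrange the properties. For property 2, it suffices to obtain strict inequalities when all $t^r=t^*$. For property 1, it suffices that every neighborhood of $t^*$ in the level set of $F$ spans $\mathbb R^E$.

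**Cross-entropy.** Let $\pi(1)=2$ and $\pi(i)=1$ for $i\ge2$. Take $p_1^*<\dots<p_E^*$ and $t^*=t_0(1,1+\eta,\dots,1+\eta)$. As $\eta\to0$, $R_j(f_i)$ tends to $\log K$ minus a fixed positive multiple of $p_j^*$. This gives property 2 for small $\eta$.

Since $q$ is a shifted logistic function,

$$F(t)=-\frac{4\sinh^2((t_1-t_2)/2)}{t_1t_2}.$$

The function $\sinh(x)/x$ has positive derivative for $x>0$, so $\langle\nabla F(t^*),t^*\rangle\ne0$. Near $t^*$, the level set is therefore a hypersurface whose tangent directions, together with $t^*$, span $\mathbb R^E$. This gives property 1.

**Squared loss, $E\ge3$.** Let $\pi$ contain the cycle $1\to2\to3\to1$, with $\pi(i)=2$ for $i\ge4$. Take $p_1^*>p_3^*$ and $t^*=t_0(1,1+\eta,1+2\eta,1,\dots,1)$. Then

$$R_j(f_i)=n_j+\tfrac E2\,p_j^*(t_i^*-t_j^*)^2,$$

where we may choose $n_j\ge0$ freely by adding label noise. The three differences

$$R_2(f_1)-R_3(f_1),\qquad R_3(f_2)-R_1(f_2),\qquad R_1(f_3)-R_2(f_3)$$

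sum to $\frac{3E}2t_0^2\eta^2(p_1^*-p_3^*)>0$. Choose $n_1,n_2,n_3$ to make them equal, and add a large common constant. Put $n_j=0$ for $j\ge4$. Property 2 follows for $i\le3$. For $i\ge4$ we have $f_i=f_1$, and it follows from

$$R_2(f_1)>R_3(f_1)>R_3(f_2)>R_1(f_2)>R_1(f_1).$$

On the level set, the coordinates after the third are free, and

$$(t_1-t_2)(t_2-t_3)(t_3-t_1)=F(t^*)\,t_1t_2t_3,\qquad F(t^*)\ne0.$$

This surface is smooth at $t^*$ because $\partial_1\log|F|(t^*)<0$. If a neighborhood of $t^*$ failed to span, the cubic equation would hold on an entire two-dimensional subspace $H\subset\mathbb R^3$ containing $(t_1^*,t_2^*,t_3^*)$.

Intersecting $H$ with $\{t_1=t_2\}$ shows that it contains $e_3$ or $\mathbf 1-e_3$. In the same way it contains $e_a$ or $\mathbf 1-e_a$ for each $a$. Three such vectors span either $\mathbb R^3$ or a coordinate plane. Both are impossible, since $\dim H=2$ and $t^*$ has no zero entry. This gives property 1. ∎

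### A.2 Proof of Theorem 2

We halve the logits, which changes no optimal risk. Then $\ell(g,y)=\Lambda(g)-yg$ with $\Lambda(g)=\log(2\cosh g)$. The Bayes predictor of $U_b$ is

$$f_b=\tfrac12\Big(A\log3+B\log\tfrac{1-b}b\Big),$$

and its sign is $B$ for $b<1/4$.

Let $n=sm$. The $n$ environments $i=(j,c)$ average to $U:=U_\beta$. Let $G=g_I$, where $I$ is an independent uniform choice among them. Expressions such as $R_0(G)$ include the average over $I$. Let $g_{\rm all}$ be the optimal predictor on $\Phi$ for the pooled training data. Convergence in probability is under any fixed $U_b$ with $0<b<1$; the choice is immaterial.

**Theorem 2 (Formal statement).** *Fix $\beta\in(0,0.1]$. The unique minimizer of the Group DRO objective $\max_iR_i$ is $f_{0.2}$. There is a function $g^*(A,B)$ with sign $A$, and hence with $R_0(g^*)>R_0(f_{0.2})$, for which the following holds. Let $s,m\to\infty$ with $m\le s$, and let $\Phi$ have width $k$ and satisfy $T(\Phi)\le T_k+o(1)$.*

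*(a) If $k/s\to0$, then $T_k\to R_0(g^*)$. Both $G$ and $g_{\rm all}$ converge in probability to $g^*$, and their test accuracies tend to $0.75$.*

*(b) If $k/s\to\infty$, then $T_k\to R_0(f_{0.2})$. The predictor $G$ converges in probability to $f_{0.2}$, and its test accuracy tends to $0.10$. For some such sequences $\Phi$, the test accuracy of $g_{\rm all}$ also tends to $0.10$.*

**Preliminaries.** We have $P_i\le\frac54mP_0$ and $R_0(g_0)\le\log2$. So the term $i=0$ contributes $O(1/s)$ to (1). Also,

$$T(\Phi)\ge\tfrac n{n+1}R_0(G).\tag{4}$$

Under $U_b$, put $M_\pm=\Pr(AB=\pm1)$ and $d_\pm=\mathbb E[AY\,1\{AB=\pm1\}]$. Then

$$M_+=\tfrac34-\tfrac b2,\qquad d_+=\tfrac34-b,\qquad M_-=\tfrac14+\tfrac b2,\qquad d_-=b-\tfrac14.$$

A superscript $0$ will mean $b=0.2$, and no superscript will mean $b=\beta$. Given $AB$, the pair $(A,Z)$ is uniform and independent of $AY$.

Let $g_{u,v}$ equal $Au$ when $A=B$ and $Av$ otherwise. For $u\ge v$,

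$$R_0(g_{u,v})-R_U(g_{u,v})=(0.2-\beta)\Big[u-\tfrac12\Lambda(u)-v+\tfrac12\Lambda(v)\Big]\ge0.\tag{5}$$

This applies to $f_{0.2}$, which uniquely minimizes $R_0$. The Group DRO claim follows.

For every predictor $g$ and multiplier $\theta$,

$$R_0(g)-\theta C_U(g)=\sum_\pm\mathbb E\big[\phi_\pm(Ag)\mid AB=\pm1\big],\tag{6}$$

where

$$\phi_\pm(x)=M^0_\pm\Lambda(x)-d^0_\pm x-\theta x(M_\pm\tanh x-d_\pm).$$

**Lemma 2.** *For some $\theta>0$, the functions $\phi_+$ and $\phi_-$ are coercive with unique minimizers $u$ and $v$, where $u>v>0$ and $C_U(g_{u,v})=0$.*

*Proof.* Let $\theta_0=1/(5-20\beta)\le1/3$ and consider $\theta\in[\theta_0,0.6]$. Dropping the subscripts, and writing $c=d^0-\theta d$,

$$\begin{aligned}\phi'(x)&=(M^0-\theta M)\tanh x-\theta Mx\operatorname{sech}^2x-c,\\ \phi''(x)&=\operatorname{sech}^2x\,\big(M^0-2\theta M+2\theta Mx\tanh x\big).\end{aligned}$$

We have $c_+>0$ and $c_-\ge0$, with $c_-=0$ only at $\theta_0$. The quantity $M^0-\theta M-c$ equals $0.1-\theta\beta/2$ or $0.4-\theta(1-\beta)/2$. Both are positive, so both functions are coercive, uniformly in $\theta$.

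If $c>0$, then $\phi$ is an even function minus $cx$, so its minimizers are positive. On $(0,\infty)$, $\phi'$ starts out negative, and $\phi''$ changes sign at most once, from negative to positive. Thus $\phi'$ has exactly one positive zero. At $\theta_0$, the function $\phi_-$ is even and strictly convex, because $M_-^0-2\theta_0M_-\ge0.15$. The minimizers $u,v$ are therefore unique and continuous in $\theta$. We follow the sign of

$$C_U(g_{u,v})=u(M_+\tanh u-d_+)+v(M_-\tanh v-d_-).$$

*At $\theta=\theta_0$* we have $v=0$. Put $x_1=\frac32\log3$, so that $\tanh x_1=13/14\le d_+/M_+$. Since $\theta_0M_+\le7/30$,

$$\phi_+'(x_1)\ge\frac3{56}-\frac7{30}\cdot\frac{27}{196}\,x_1=\frac3{56}\,(1-0.9\log3)>0.$$

Hence $0<u<x_1$, and $C_U<0$.

*At $\theta=0.6$*, the bounds $0.66<\tanh0.8<0.67$ give

$$\phi_-'(0.8)\le0.67(0.2-0.3\beta)-0.44(0.15+0.3\beta)-0.1+0.6\beta=-0.032+0.267\beta<0.$$

So $v>0.8$, and the second term of $C_U$ is at least $0.8(0.415-0.67\beta)>0.278$. The first term is at least $-\frac34u(1-\tanh u)\ge-\frac3{4e}>-0.276$. Hence $C_U>0$.

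Some $\theta\in(\theta_0,0.6)$ therefore has $C_U=0$, and there $v>0$. Finally, with $\alpha=\theta(\frac12-\beta)\in(0,0.3)$,

$$\phi_-'(x)-\phi_+'(x)=(0.3-\alpha)(2-\tanh x)+\alpha x\operatorname{sech}^2x>0\qquad(x>0).$$

Thus $\phi_-'(u)>0$, and $v<u$. ∎

Fix this $\theta$ and put $g^*=g_{u,v}$. The next lemma is where narrowness is used. It needs no bound on the features or heads.

**Lemma 3.** *For every representation of width $k$,*

$$0\le\operatorname{Reg}:=R_U(G)-\inf_wR_U(w\Phi)\le C_U(G)+O\big(\sqrt{k/s}\big).$$

*Proof.* Let $h(x)=\Lambda(x)-x\tanh x$ be the entropy of the prediction. It is even, decreases in $|x|$, and takes values in $(0,\log2]$. Under any distribution, $R(g)=\mathbb Eh(g)+C(g)$. By optimality of the heads, (2), and $dP_{(j,c)}/dU=m\,1\{Z_j=c\}$,

$$\inf_wR_U(w\Phi)\ge\frac1n\sum_{i\ne0}R_i(g_i)=\frac1n\sum_{i\ne0}\mathbb E_ih(g_i)=\mathbb E_U\,\frac1s\sum_{j=1}^sh\big(w_{(j,Z_j)}\cdot\Phi(X)\big).$$

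The last expression differs from $\mathbb E_Uh(G)=R_U(G)-C_U(G)$ by at most

$$\mathbb E_Z\sup_{\xi\in\mathbb R^k}\Big|\frac1s\sum_jh(w_{(j,Z_j)}\cdot\xi)-\frac1n\sum_{i\ne0}h(w_i\cdot\xi)\Big|.\tag{7}$$

The vectors $w_{(j,Z_j)}$ are independent, and the second average is the expectation of the first.

For $s$ independent points and a class of sets of VC dimension $d$, the expected supremum of the deviation of empirical frequencies from their means is $O(\sqrt{d/s})$. This is Theorem 8.3.23 of Vershynin (2018), whose proof by symmetrization and chaining does not need identical distributions.

Write $h=\int_0^{\log2}1\{h>t\}\,dt$. Each set $\{w:h(w\cdot\xi)>t\}$ is an intersection of two halfspaces, so these sets have VC dimension $O(k)$. Hence (7) is $O(\sqrt{k/s})$. ∎

**Proof of (a).** Use $g^*$ as a single feature. Every environment $i\ne0$ fits the head $1$, because $C_i(g^*)=C_U(g^*)=0$. By (5), $T_k\le R_0(g^*)+o(1)$.

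Conversely, (6) and Lemmas 2 and 3 give, for every $\Phi$ of width $k$,

$$R_0(G)\ge R_0(g^*)+\Delta+\theta\operatorname{Reg}-O\big(\sqrt{k/s}\big),$$

where

$$\Delta=\sum_\pm\mathbb E\big[\phi_\pm(AG)-\min\phi_\pm\mid AB=\pm1\big]\ge0.$$

Together with (4), this proves $T_k\to R_0(g^*)$. It also forces $\Delta\to0$ and $\operatorname{Reg}\to0$ for asymptotic minimizers. By Lemma 2, $G\to g^*$ in probability.

The pooled predictor minimizes $R_U+R_0/n$, so $R_U(g_{\rm all})\le R_U(G)+O(1/n)$. Put

$$J(x,y)=\tfrac12\Lambda(x)+\tfrac12\Lambda(y)-\Lambda\big(\tfrac{x+y}2\big).$$

The midpoint of two heads is a head, so $\mathbb E_UJ(g_{\rm all},G)\le\operatorname{Reg}+O(1/n)\to0$. The function $J$ is positive off the diagonal and increases as $x$ moves away from $y$. Since $G$ is bounded in probability, $g_{\rm all}-G\to0$ in probability. The limit $g^*$ has sign $A$, which gives test accuracy $0.75$. ∎

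**Proof of (b).** Choose integers $L\to\infty$ with $L\le s$ and $2L^3s<k$, and a prime $p\in[L^2s,2L^2s]$. Number the environments $i\ne0$ from $0$ to $n-1$, and write each number as $x+py$ with $0\le x<p$. Since $n\le p^2$, we have $y<p$. Assign to $i$ the set of cells

$$H_i=\{(l,\ x+ly\bmod p):l\in[L]\}\subset[L]\times\mathbb Z_p,$$

and put $\omega_i=1_{H_i}/L$. Two of these sets share at most one cell, and each cell lies in at most $\lceil n/p\rceil$ of them.

Call $i=(j,c)$ *active* if $Z_j=c$. Let $z^0(Z)$ be the indicator of the union of the active sets. It belongs to the affine space

$$\mathcal A_Z=\{z\in\mathbb R^{Lp}:\omega_i\cdot z=1\text{ for all active }i\}.$$

In a training environment $i'$, each index other than $i'$ is active with probability at most $1/m$. So for $i\ne i'$,

$$\mathbb E_{i'}[\omega_i\cdot z^0]\le\frac1L+\frac{\lceil n/p\rceil}m\le\frac1L+\frac1{L^2}+\frac1m.\tag{8}$$

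To make the heads unique, we perturb $z^0$. We claim that there are $z(Z)\in\mathcal A_Z$ with $\|z(Z)-z^0(Z)\|_1\le1/s$ such that, for each $i$, the vectors $z(Z)$ with $i$ active span $\mathbb R^{Lp}$.

Fix $i$ and a nonzero linear functional $\nu$, and draw $Z$ from $P_i$. There are two cases.

- If $\nu$ has a nonzero coefficient outside $H_i$, then with probability at least $1-L^{-2}-m^{-1}$ no active set contains that cell. Its coordinate is then free in $\mathcal A_Z$.
- If $\nu$ is supported on $H_i$, then with probability at least $1-1/L$ no other active set meets $H_i$. The coordinates in $H_i$ are then required only to average to one.

In both cases, $\nu$ fails to vanish identically on $\mathcal A_Z$ for at least $m^{s-1}/2>Lp$ backgrounds, once $s$ and $m$ are large. So any choice of deficient rank can be improved by changing one vector outside a basis. Some choice has full rank, and a nonzero minor shows that almost every choice does. Intersecting over $i$ proves the claim.

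Write $f_\beta=f_{0.2}+\gamma B$ with $\gamma>0$, and define

$$\Phi=\big(f_{0.2},\ \gamma B\,z(Z)\big).$$

Its width is $Lp+1\le k$. On the support of $P_i$, the head $(1,\omega_i)$ gives the Bayes predictor $f_\beta$. The features are linearly independent there, so this is the unique optimal head. Environment $0$ has full support and also has a unique optimal head. The loss is Lipschitz, so (8) and (5) give, uniformly over $i\ne0$ and $i'\ne i$,

$$R_{i'}(g_i)\le R_{i'}(f_{0.2})+o(1)\le R_0(f_{0.2})+o(1).$$

With (4), this proves $T_k\to R_0(f_{0.2})$. Every asymptotic minimizer then has $R_0(G)\to R_0(f_{0.2})$, the Bayes risk of $P_0$. Hence $G\to f_{0.2}$ in probability. The limit has sign $B$, which gives test accuracy $0.10$.

For the constructed $\Phi$, we have $\mathbf 1\cdot z^0\le Ls$. The collision bound in the second case above gives $\mathbb E_U[\mathbf 1\cdot z^0]\ge Ls(1-1/L)$. So the head $(1,\mathbf 1/(Ls))$ gives a bounded predictor converging to $f_\beta$ in $L^1(U)$. It follows that $R_U(g_{\rm all})\to R_U(f_\beta)$. Thus $g_{\rm all}$ converges in probability to $f_\beta$, which also has sign $B$. ∎

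### A.3 Proof of Theorem 3

We use the loss $(g-y)^2$, since a constant factor does not matter. Unmarked norms, inner products and expectations refer to the pooled distribution, whose risk is $\bar R$. Put $\Gamma=(1+\kappa)^2/(4\kappa)$.

**The inequality.** Let $u$ be the pooled least-squares predictor on $\Phi$, and put $\delta_i=g_i-u$. By Pythagoras, $\bar R(g_i)=\bar R(u)+\|\delta_i\|^2$ and $R_i(g_i)=R_i(u)-\|\delta_i\|_i^2$. Therefore

$$S(\Phi)=\bar R(u)+\frac1{E-1}\sum_i\Big(\|\delta_i\|^2+\frac1E\|\delta_i\|_i^2\Big).\tag{9}$$

Replace $\Phi$ by the single feature $u$. The pooled predictor is unchanged, and $\delta_i$ becomes its $L^2(P_i)$ projection $\Pi_i\delta_i$ onto $\mathbb Ru$. Clearly $\|\Pi_i\delta_i\|_i\le\|\delta_i\|_i$. The projection vanishes if $u=0$. Otherwise, by Cauchy–Schwarz,

$$\|\Pi_i\delta_i\|^2=\|u\|^2\,\frac{\mathbb E[\lambda_iu\delta_i]^2}{\mathbb E[\lambda_iu^2]^2}\le\frac{\mathbb E[u^2]\,\mathbb E[\lambda_i^2u^2]}{\mathbb E[\lambda_iu^2]^2}\,\|\delta_i\|^2\le\Gamma\|\delta_i\|^2.$$

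The last step is the Kantorovich inequality. To see it, integrate $(\lambda_i-a)(\kappa a-\lambda_i)u^2\ge0$ with $a=\inf\lambda_i$, and apply AM–GM. Since $\bar R(u)\ge R_{\rm ERM}$ and $\Gamma\ge1$, equation (9) gives the bound.

**Sharpness.** By continuity, it suffices to treat rational $\kappa$. Fix $m$ with $m/(1+\kappa)$ an integer. Let $\lambda:\mathbb Z_m\to\mathbb R$ equal $(1+\kappa)/2$ on a fraction $1/(1+\kappa)$ of the points and $(1+\kappa)/(2\kappa)$ elsewhere. Its mean is $1$ and its mean square is $\Gamma$.

The input is $Z\in\mathbb Z_m^s$. For each $i=(j,c)\in[s]\times\mathbb Z_m$, create two environments $(i,\pm)$. Both have input density $\lambda_i=\lambda(Z_j+c)$ with respect to the uniform law, and their labels are $Y=\Gamma\pm\lambda_i$. Then $E=2sm$, the pooled input law is uniform, and the pooled regression function is the constant $\Gamma$. One-hot features have $\delta_{(i,\pm)}=\pm\lambda_i$, so (9) gives

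$$S_\infty-R_{\rm ERM}\le\Gamma+O(1/s).$$

Now take any representation of width $k$. Let $\Pi$ be the pooled orthogonal projection onto its span, and put $\rho=\|\Pi1\|^2$. Then $u=\Gamma\,\Pi1$ and $\bar R(u)-R_{\rm ERM}=(1-\rho)\Gamma^2$. Put $h_i=(g_{(i,+)}-g_{(i,-)})/2$. By (9) and the parallelogram law,

$$S(\Phi)-R_{\rm ERM}\ge(1-\rho)\Gamma^2+\operatorname{avg}_i\|h_i\|^2.$$

The function $h_i$ is the least-squares fit of $\lambda_i$ under the density $\lambda_i$. Comparing it with $u$ gives

$$\langle\lambda_i^2,h_i\rangle\ge2\langle\lambda_i^2,u\rangle-\langle\lambda_i,u^2\rangle.$$

Averaging over $i$ yields $\operatorname{avg}_i\langle\lambda_i^2,h_i\rangle\ge\rho\Gamma^2$.

The functions $\lambda_i^2-\Gamma$ average to zero over $i$, and for fixed $c$ they are orthogonal as $j$ varies. Apply Bessel's inequality to each vector of an orthonormal basis of the span. This gives

$$\operatorname{avg}_i\|\Pi\lambda_i^2\|^2\le\rho\Gamma^2+O(k/s).$$

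Since $\|h_i\|^2\ge2\langle\lambda_i^2,h_i\rangle-\|\Pi\lambda_i^2\|^2$, we obtain $\operatorname{avg}_i\|h_i\|^2\ge\rho\Gamma^2-O(k/s)$. Hence

$$S_k-R_{\rm ERM}\ge\Gamma^2-O(k/s).$$

The implied constants depend only on $\kappa$. Taking $s$ large and $k/E$ small makes the ratio of the two penalties arbitrarily close to $\Gamma$. ∎
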